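# Back toward $\sqrt T$ Regret: How the Network Sets the Dual Error Bound in Online Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order methods for online linear programming beat $\sqrt T$ regret when the dual problem has a unique solution and satisfies an error bound of some order $\gamma$. The size of the gain depends on $\gamma$, which is normally assumed. This paper computes it. We consider orders that request random amounts of a bundle of resources, with densities bounded below on supports without corners. For every family $\mathcal H$ of bundles, we give an exact combinatorial formula for the worst-case order $\gamma(\mathcal H)$. Among instances with a unique dual solution, the optimal worst-case regret exponent is exactly $\frac12-\frac1{2(\gamma(\mathcal H)-1)}$. The lower bound holds for all policies, and a first-order method matches it. With two resources per order, the exponent is $2/5$ on networks of every size. With three, it can approach $1/2$ exponentially fast in the number of resources.

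## 1 Introduction

This paper determines how far below $\sqrt T$ the regret of online linear programming (OLP) can be pushed on a given network of resources. In OLP, $T$ orders arrive one at a time. Each offers a reward for some amounts of the resources and must be answered at once. A shipment, for instance, takes up space on the legs of its route, and a computing job takes time on a few machines. The number $m$ of resources may be large even though each order uses only a small bundle of them.

Gao, Ge, Sun, Xue and Ye [7] proved that first-order methods attain regret $\mathcal O(T^{\frac{\gamma-1}{2\gamma-1}}\log T)$ if the expected dual function has a unique minimizer and grows at least like the $\gamma$-th power of the distance to it. In their examples, and in the polynomial lower bounds of [3, 19], slow growth has a local cause: few orders lie near the acceptance threshold. One might therefore expect small bundles with well-behaved densities to guarantee a fixed exponent below $1/2$, whatever the size of the network. We show that this is true for bundles of two resources and false for bundles of three, and we find the exact exponent of every network.

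### 1.1 Contributions

- We derive the dual error bound from the network. Under a condition on the demand distribution alone, it holds at every budget with an order $\gamma(\mathcal H)$ read off from the overlaps between bundles. No non-degeneracy is needed, and the order is best possible for every network.

- For every network we construct one instance, independent of $T$ and with a unique dual solution, on which every policy has regret $\Omega(T^{\frac12-\frac1{2(\gamma(\mathcal H)-1)}})$. A dual averaging method attains this rate without logarithmic factors. Table 1 shows how much room this leaves for improving [7]. On a line of three-resource bundles, the room is exponentially small in $m$.

**Table 1.** Worst-case regret exponents for regular demand with a unique dual solution. The third column inserts our value of $\gamma$ into the bound of [7].

| Network | $\gamma(\mathcal H)$ | Exponent from [7] | Optimal exponent |
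|---|---|---|---|
| One resource per order | $5/2$ | $3/8$ | $1/6$ |
| Two resources per order, any $m$ | $6$ | $5/11$ | $2/5$ |
| All $m\ge2$ resources in every order | $m+4$ | $\frac12-\frac1{4m+14}$ | $\frac12-\frac1{2m+6}$ |
| Line of $\ell$ triples, $m=2\ell+1$ | $7\cdot2^{\ell-1}$ | $\frac12-\frac1{14\cdot2^{\ell}-2}$ | $\frac12-\frac1{7\cdot2^{\ell}-2}$ |

**Related Literature.** Logarithmic regret is known under non-degeneracy [5, 12]. Three lines of work are closest to ours.

**OLP without Non-degeneracy.** For the multisecretary problem, Besbes, Kanoria and Kumar [3] found the exponent $\frac12-\frac1{2p}$ when a reward window of width $\delta$ has mass of order $\delta^p$. With $\gamma=p+1$, this is the same function of $\gamma$ that appears here. Jiang, Ma and Zhang [8] obtain $\mathcal O(\log^2T)$ regret for finitely many consumption vectors. Zhang [19] allows finitely many consumption directions with random sizes and proves that $\frac12-\frac1{2p}$ is again the optimal exponent. Chen and Wang [6] obtain such rates for random consumption vectors and gap-free reward distributions.

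In all these results the exponent is independent of the network. Our model is not nested with theirs. It allows both random consumption vectors and degeneracy, and local mass no longer determines the rate: our line example has $p=5/2$ for every $m$.

**First-order OLP Algorithms.** The basic $\mathcal O(\sqrt T)$ guarantees are due to [2, 11]. After [7], Li and Zhang [10] obtained constant regret for finitely many order types, and Lyu [13] obtained $\mathcal O(\log T)$ under non-degeneracy. We need the range $\gamma>2$. Our algorithm serves to certify that the lower bound is tight. It combines dual averaging [14], restarts [9], and stepsizes that increase toward a deadline, as in [13].

**Error Bounds for Convex Inequalities.** Our argument is a form of facial reduction [4]. Wang and Pang [18] and Sturm [16] showed that repeated tangencies can halve a Hölder exponent again and again, and our construction borrows their cascade of squares. The recent paper [20] bounds such exponents in terms of the dimension and the number of inequalities. Tanigawa [17] relates singularity degree to graph structure in matrix completion. Our contributions are the exact formula for OLP, including the threshold between two and three, and the proof that the resulting loss is unavoidable for online policies.

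**Structure of the paper.** Section 2 gives the model. Section 3 computes the order of the error bound, and Section 4 turns it into regret bounds. All proofs are in the appendix.

## 2 Online linear programming on a network

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $[\cdot]_+$ for the positive part, $\Pi$ for Euclidean projection, and $e_i$ for a coordinate vector. The restriction of $y$ to $S\subseteq[m]$ is $y_S$, and vectors in $\mathbb R^S$ are extended by zeros. Constants denoted by $C$ or hidden in $\mathcal O,\Omega,\lesssim,\asymp$ may depend on the instance, but not on $T$ or on the price vector.

### 2.1 OLP and duality

Order $t$ offers reward $c_t$ for resources $a_t\in\mathbb R^m_+$. The budget is $b=Td$. With $A=(a_1,\dots,a_T)$, the hindsight optimum is
$$\mathrm{OPT}=\max\Big\{\sum_tc_tx^t:\ Ax\le b,\ x\in[0,1]^T\Big\}=T\min_{y\ge0}f_T(y),$$
where
$$f_T(y)=\langle d,y\rangle+\frac1T\sum_{t=1}^T[c_t-\langle a_t,y\rangle]_+ .$$
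Let $f=\mathbb Ef_T$. Let $f^\star$ and $\mathcal Y^\star$ be its minimum and its set of minimizers over $y\ge0$, and put $F=f-f^\star$.

Suppose $|c_t|\le\bar c$ and set $\Lambda=\bar c/\min_id_i$. A minimizer of $f$ or $f_T$ satisfies $\langle d,y\rangle\le\bar c$, so its norm is at most $\Lambda$. Put $R=\Lambda+1$ and $\mathcal Y=\{y\ge0:\|y\|\le R\}$. The *dual error bound of order $\gamma$* in [7] asks for some $\mu>0$ with
$$F(y)\ge\mu\operatorname{dist}(y,\mathcal Y^\star)^\gamma\qquad\text{for all }y\in\mathcal Y.\tag{1}$$

### 2.2 Performance metric

A policy chooses $x^t\in[0,1]$ from the first $t$ orders and its own randomness. Following [7], we measure $\mathbb E[r+v]$, where
$$r=\mathrm{OPT}-\sum_tc_tx^t,\qquad v=\|[Ax-b]_+\|.$$
Let $D_t(y)=[c_t-\langle a_t,y\rangle]_+-x^t(c_t-\langle a_t,y\rangle)\ge0$. If $y$ minimizes $f_T$, then $r=\langle b-Ax,y\rangle+\sum_tD_t(y)$. Hence
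$$r+\Lambda v\ \ge\ \sum_{t=1}^TD_t(y)\ \ge\ 0.\tag{2}$$

### 2.3 Main assumptions and summary of the results

A *network* $\mathcal H$ is a nonempty family of nonempty subsets of $[m]$, called *bundles*. An instance is *regular on $\mathcal H$* if it satisfies the following.

**A1.** (Stochastic input) The orders are i.i.d. copies of $(c,a)$.

**A2.** (Linear resource) The vector $d$ is fixed and strictly positive.

**A3.** (Regular demand) Almost surely $\{i:a_i\ne0\}\in\mathcal H$. Given that this set equals a bundle $S$ of positive probability, $(c,a_S)$ has a density that vanishes outside a compact set $K_S\subset\mathbb R\times(0,\infty)^S$ and is bounded away from zero on $K_S$. Each $K_S$ is a union of closed balls of a common radius $\rho>0$.

The last requirement is the usual interior ball condition. It holds for closures of bounded $C^2$ domains and for finite unions of them. One example is a mixture of Gaussians, each truncated to an ellipsoid. Assumption A3 involves neither the budget nor the dual solution.

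**Theorem 2.1** (Theorem 4.1, informal). *Among regular instances on $\mathcal H$ with a unique dual solution, the optimal worst-case regret exponent is $\frac12-\frac1{2(\gamma(\mathcal H)-1)}$.*

We next define $\gamma(\mathcal H)$.

## 3 Dual error bound and network structure

### 3.1 The order of a network

For bundles $S_1,\dots,S_\ell\in\mathcal H$, let $N_j=S_j\setminus(S_1\cup\dots\cup S_{j-1})$ be the resources that are *new* in $S_j$. The sequence is a *chain* if every $N_j$ is nonempty and $S_{j+1}\cap N_j\neq\emptyset$ for $j<\ell$. It *ends at* each resource of $N_\ell$. Its *weight* is
$$p(S_1)\cdot2^{\#\{j\,:\,|N_j|\ge2\}},\qquad\text{where }p(S)=\frac{|S|+4}2 .$$
We define $\gamma(\mathcal H)$ to be the largest weight of a chain. It is at least $5/2$.

**Example 3.1** (Graphs). Suppose bundles have at most two resources. Every bundle after the first in a chain then has exactly one new resource. So $\gamma(\mathcal H)=6$ if some bundle is a pair, and $\gamma(\mathcal H)=5/2$ otherwise.

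**Example 3.2** (Dense orders). If $\mathcal H=\{[m]\}$ and $m\ge2$, then $\gamma(\mathcal H)=m+4$.

**Example 3.3** (Line of triples). Let $\mathcal H$ consist of $S_j=\{2j-1,2j,2j+1\}$ for $j\le\ell$. These bundles form a chain, and $\gamma(\mathcal H)=7\cdot2^{\ell-1}$.

**Example 3.4** (The hardest networks). A chain with $|S_1|=k$ has weight at most $\frac{k+4}2\min\{k,2\}\,2^{\lfloor(m-k)/2\rfloor}$, and this is attained when all bundles are available. Maximizing over $k$, the largest order on $m$ resources is $3\cdot2^{m/2}$ for even $m$ and $7\cdot2^{(m-3)/2}$ for odd $m\ge3$. Thus the line of triples is a hardest network of its size.

### 3.2 The error bound

Fix $y^\star\in\mathcal Y^\star$. Call a bundle $S$ of positive probability *split* if the hyperplane $c=\langle a,y^\star\rangle$ meets the interior of $K_S$.

If $S$ is not split, each ball $B\subseteq K_S$ of radius $\rho$ lies on one side of that hyperplane. Set $\sigma_B=1$ if $c\ge\langle a,y^\star\rangle$ on $B$, and $\sigma_B=-1$ otherwise. With $(c_B,a_B)$ the center of $B$, the depth to which a price $y$ cuts into $B$ is
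$$\psi_B(y)=\max_{(c,a)\in B}\sigma_B(\langle a,y\rangle-c)=\sigma_B(\langle a_B,y\rangle-c_B)+\rho\sqrt{1+\|y_S\|^2}.\tag{3}$$

**Lemma 3.1** (Cost of moving the price). *Under A1 to A3, the following hold uniformly in $y\in\mathcal Y$.*

1. *If $S$ is split, then $F(y)\gtrsim\|y_S-y_S^\star\|^2$.*
2. *If $S$ is not split, then $F(y)\gtrsim[\psi_B(y)]_+^{p(S)}$, uniformly over balls $B\subseteq K_S$ of radius $\rho$.*

The lemma reduces (1) to an error bound for the convex system $\psi_B\le0$.

**Theorem 3.1** (Dual error bound). *Every regular instance on $\mathcal H$ satisfies (1) with $\gamma=\gamma(\mathcal H)$. The dual solution need not be unique.*

The proof bounds the price errors a few resources at a time. If a bundle brings in one new resource, a linear relation controls its price and no accuracy is lost. If it brings in two, one price can rise while the other falls. Only the curvature in (3) resists this move, so the error is replaced by its square root.

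### 3.3 An instance that attains the order

On the line of triples, take $y^\star=\mathbf 1$ and give each bundle two balls of radius $1/4$ tangent to the hyperplane $c=\langle a,\mathbf 1\rangle$. The upper ball touches it at $a=(1,1,1)$. The lower ball touches it at $(1,1,1)$ for $S_1$ and at $(3,1,1)$ for the other bundles. An order is a uniform point of a uniformly chosen ball, and $d$ is the expected consumption when exactly the upper balls are accepted.

Write $h=y-y^\star$. The first bundle lets $h_3$ reach $\varepsilon^{1/7}$ at cost $\mathcal O(\varepsilon)$. Each later bundle then lets $h_{2j+1}$ reach $\sqrt{h_{2j-1}}$ at no further cost. The next lemma extends this construction to any network. Let $x^\star=\mathbb I\{c\ge\langle a,y^\star\rangle\}$.

**Lemma 3.2** (Hard instance). *Let $\gamma=\gamma(\mathcal H)$. There is a regular instance on $\mathcal H$ that has the following properties once resources that are never requested are deleted.*

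- **H1.** *$\mathcal Y^\star=\{\mathbf 1\}$, $\mathbb E[ax^\star]=d$, and $\operatorname{Cov}(ax^\star)$ is positive definite.*
- **H2.** *There is $C_0$ such that, for every small $\varepsilon>0$, some $y^\star+h\in\mathcal Y$ satisfies $\|h\|\ge\varepsilon^{1/\gamma}$ and $F(y^\star+h)\le C_0\varepsilon$.*
- **H3.** *There is $L\ge1$ such that $F(\theta y+(1-\theta)y')\le L\big(\theta^2F(y)+F(y')\big)$ for all $y,y'\in\mathcal Y$ and $\theta\in[0,1]$.*

Unrequested resources have optimal price zero and affect neither $r$ nor $v$. By H1 and H2, the order in Theorem 3.1 cannot be lowered on any network.

## 4 Optimal regret on a network

For $\gamma>2$, put
$$\beta=\frac12-\frac1{2(\gamma-1)}=\frac{\gamma-2}{2\gamma-2}.$$

### 4.1 A lower bound for all policies

Slow dual growth makes the hindsight price sensitive to late orders. The decisions in the first half of the horizon must therefore serve two substantially different hindsight prices. Comparing continuations of one history is a familiar device [1, 3]. Here (2) bounds the resulting loss from below by a Jensen gap of the dual function, and H3 shows that this gap is large.

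**Lemma 4.1** (Lower bound). *On the instance of Lemma 3.2, there are $\kappa>0$ and $T_0$ such that every policy has $\mathbb E[r+\Lambda v]\ge\kappa T^\beta$ for all $T\ge T_0$.*

The policy may know the distribution, make fractional decisions, and use unlimited computation.

### 4.2 A matching first-order method

**Algorithm 1** (Restarted dual averaging). *Input:* $T,d,\bar c,\gamma$. Set $z_0=0$. For $k=0,1,\dots$, let $n$ be the smaller of $2^k$ and the number of remaining orders. Number the next $n$ orders $1,\dots,n$, set $q^0=0$, and for $t=1,\dots,n$ compute
$$\begin{aligned}
y^t&=\Pi_{\mathcal Y}(z_k+\alpha_tq^{t-1}),\qquad\alpha_t=(n-t+1)^{\beta-1},\\
x^t&=\mathbb I\{c_t\ge\langle a_t,y^t\rangle\},\\
q^t&=q^{t-1}+a_tx^t-d.
\end{aligned}$$
Then set $z_{k+1}=\frac1n\sum_{t=1}^ny^t$.

The projection clips and rescales, so each order takes $\mathcal O(m)$ operations.

**Lemma 4.2** (Upper bound). *Suppose A1 and A2 hold, the data are bounded, the dual solution is unique, and (1) holds with $\gamma>2$. Then Algorithm 1 satisfies $\mathbb E[r+Rv]\le CT^\beta$.*

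**Remark 4.1.** By (2), the bound holds for $\mathbb Er$ and $\mathbb Ev$ separately. Under A3, violations can also be removed. Simulate the algorithm, but reject any order that does not fit. Resource $i$ can block an order only if its simulated consumption, including that order, exceeds $b_i$. Nonzero requests are at least some $a_{\min}>0$, so at most $m(1+v/a_{\min})$ orders are blocked. The rate is unchanged.

Without uniqueness, one late correction of the budget, in the spirit of Reiman and Wang [15], gives nearly the same exponent.

**Proposition 4.1** (Non-unique dual solutions). *Let $\gamma=\gamma(\mathcal H)$. On every regular instance on $\mathcal H$, some policy that knows the distribution satisfies $\mathbb E[r+Rv]\le CT^{\frac12-\frac1{2(\gamma+1)}}$.*

### 4.3 The exact exponent

**Theorem 4.1** (Main theorem). *Let $\mathcal H$ be any network, and take $\gamma=\gamma(\mathcal H)$ and $\beta=\frac12-\frac1{2(\gamma-1)}$.*

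1. *On every regular instance on $\mathcal H$ with a unique dual solution, Algorithm 1 has $\mathbb E[r+v]\le CT^\beta$.*
2. *On some regular instance on $\mathcal H$ with a unique dual solution, every policy has $\mathbb E[r+v]\ge\kappa T^\beta$ for all $T\ge T_0$. The constants $\kappa>0$ and $T_0$ do not depend on the policy.*

*The same exponent is optimal among policies that never violate the budget.*

Examples 3.1 and 3.3 give the threshold between two and three.

**Corollary 4.1.** *If bundles have at most two resources and some bundle has two, the optimal exponent with a unique dual solution is $2/5$, whatever the network. Without uniqueness, the optimal exponent for a known distribution lies in $[2/5,3/7]$.*

**Corollary 4.2.** *For every $\beta'\in(0,1/2)$ there is a regular instance with a unique dual solution, three resources per order, and $2\log_2\frac1{1-2\beta'}+\mathcal O(1)$ resources in total, on which every policy has $\mathbb E[r+v]=\Omega(T^{\beta'})$. Seven resources already force $\Omega(T^{13/27})$.*

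## 5 Conclusion

For regular demand, the overlaps between bundles determine the worst-case order of the dual error bound and, when the dual solution is unique, the optimal regret exponent. Once orders use three resources, no exponent below $1/2$ holds across networks. These are asymptotic worst-case statements: the hard instances are degenerate by design, and the constants depend on the instance. Without uniqueness, we have placed the known-distribution exponent between $\frac12-\frac1{2(\gamma(\mathcal H)-1)}$ and $\frac12-\frac1{2(\gamma(\mathcal H)+1)}$, but have not determined it exactly.

# Appendix

## A Proof of results in Section 3

### A.1 Auxiliary results

Fix $y^\star\in\mathcal Y^\star$ and write $h=y-y^\star$. For an order $(c,a)$, define
$$\varphi(y)=[c-\langle a,y\rangle]_+-x^\star(c-\langle a,y\rangle).$$
This function is convex and vanishes at $y^\star$. It equals $[\langle a,y\rangle-c]_+$ if $x^\star=1$, and $[c-\langle a,y\rangle]_+$ if $x^\star=0$. By definition,
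$$\langle d,y\rangle+[c-\langle a,y\rangle]_+=cx^\star+\langle d-ax^\star,y\rangle+\varphi(y).\tag{4}$$
Under A3, ties have probability zero, so $f$ is differentiable and $s:=\nabla f(y^\star)=d-\mathbb E[ax^\star]$. Optimality gives $s\ge0$ and $\langle s,y^\star\rangle=0$. Taking expectations in (4),
$$f^\star=\mathbb E[cx^\star],\qquad F(y)=\langle s,y\rangle+\mathbb E\varphi(y).\tag{5}$$

Let $\nu(z)=\sqrt{1+\|z\|^2}$. Its Hessian satisfies
$$\nu(z)^{-3}I\preceq\nabla^2\nu(z)\preceq I.\tag{6}$$
Also, $\sigma_B\nabla\psi_B(y)=a_B+\sigma_B\rho\,y_S/\nu(y_S)$ is the consumption vector of the maximizer in (3). By A3, **every coordinate of $\nabla\psi_B$ in $S$ is nonzero**.

**Lemma A.1.** *Uniformly over $y$ in a bounded set and balls $B$ of radius $\rho$ in a bounded subset of $\mathbb R\times\mathbb R^S$,*
$$\int_B[\sigma_B(\langle a,y\rangle-c)]_+\,dc\,da\ \asymp\ [\psi_B(y)]_+^{p(S)}.$$

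*Proof.* Let $k=|S|$ and $D=[\psi_B(y)]_+/\nu(y_S)$. Slice $B$ along the level sets of $\langle a,y\rangle-c$, indexed by their distance $u$ from the maximizer in (3). Up to a dimensional constant, the integral is
$$\nu(y_S)\int_0^{2\rho}[D-u]_+\big(u(2\rho-u)\big)^{k/2}du.$$
For $D\le\rho$ this has order $D^{2+k/2}$. For $\rho\le D\le C$, both quantities lie between positive constants. Finally, $1\le\nu(y_S)\le C$. ∎

### A.2 Proof of Lemma 3.1

By (5) and A3, $F(y)$ is at least a constant times the Lebesgue integral of $\varphi(y)$ over any measurable subset of $K_S$. Part 2 now follows from Lemma A.1.

If $S$ is split, then $K_S$ contains $\{(c,a):a\in B_0,\ |c-\langle a,y^\star\rangle|\le\delta\}$ for some ball $B_0\subset\mathbb R^S$ and some $\delta>0$. For fixed $a$, the integral of $\varphi(y)$ over $c$ is at least
$$\tfrac12\min\{|\langle a,h\rangle|,\delta\}^2\gtrsim\langle a,h\rangle^2,$$
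because $\langle a,h\rangle$ is bounded. Part 1 follows from $\int_{B_0}\langle a,h\rangle^2da\gtrsim\|h_S\|^2$. ∎

### A.3 Proof of Theorem 3.1

Write $\gamma=\gamma(\mathcal H)$ and $F=F(y)$. All estimates are uniform in $y\in\mathcal Y$. Since $F$ is bounded there, $F^{1/w}\lesssim F^{1/w'}$ whenever $w\le w'$.

**Step 1: the constraint system.** The *ball constraints* are the functions $\psi_B$ for all balls of radius $\rho$ in the sets $K_S$ of unsplit bundles. Such a constraint has support $S$. The *sign constraints* are the functions $-y_i$, with support $\{i\}$.

Denote a constraint by $\psi_k$, its support by $S_k$, and its gradient at $y^\star$ by $n_k$. Each is convex and satisfies $\psi_k(y^\star)\le0$. Call it *tight* if equality holds. For each bundle and each side of the hyperplane, the ball centers form a compact set. So the family of constraints is compact, and its first and second derivatives are uniformly bounded.

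Let $P_0$ be the union of the split bundles and $\{i:s_i>0\}$. If a vector agrees with $y^\star$ on $P_0$ and makes every constraint nonpositive, then it is nonnegative and both terms of $F$ in (5) vanish. It therefore belongs to $\mathcal Y^\star$.

We grow a set $P\supseteq P_0$ while maintaining the following invariant.

> Each $i\in P$ has a number $\gamma_i$ with $|h_i|\lesssim F^{1/\gamma_i}$. Either $\gamma_i=2$, or $\gamma_i$ is the weight of a chain that ends at $i$ and whose bundles are contained in $P$.

In particular $\gamma_i\le\gamma$. The invariant holds for $P_0$ with $\gamma_i=2$. For split bundles this is Lemma 3.1. If $s_i>0$, then $y_i^\star=0$ and $F\ge s_iy_i\gtrsim h_i^2$.

Call a constraint *open* if $\tilde S_k:=S_k\setminus P$ is nonempty. Let $\mathcal N$ be the compact set of restrictions $(n_k)_{[m]\setminus P}$ over all tight open constraints.

**Step 2: if $0\notin\operatorname{conv}\mathcal N$, the theorem follows.** This case includes $\mathcal N=\emptyset$. By separation, some $z$ supported outside $P$ satisfies $\langle n_k,z\rangle<0$ for all tight open $k$.

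For some $\tau,\delta>0$, the point $\bar y=y^\star+\tau z$ satisfies $\psi_k(\bar y)\le-\delta$ for all open $k$. Otherwise compactness gives $\tau_j\downarrow0$ and open constraints $k_j\to k$ with
$$0\le\psi_{k_j}(y^\star)+\tau_j\langle n_{k_j},z\rangle+C\tau_j^2.$$
The limit $k$ is then tight and open with $\langle n_k,z\rangle\ge0$, a contradiction.

Given $y\in\mathcal Y$, put $\eta=F^{1/\gamma}$, and obtain $y'$ by resetting the coordinates in $P$ to those of $y^\star$. The invariant gives $\|y-y'\|\lesssim\eta$. Together with Lemma 3.1 and $p(S)\le\gamma$, this gives $\psi_k(y')\le C_1\eta$ for every $k$. Set
$$y''=\frac{\delta y'+C_1\eta\,\bar y}{\delta+C_1\eta}.$$
By convexity, all open constraints are nonpositive at $y''$. So are the others, because $y''_P=y_P^\star$. Thus $y''\in\mathcal Y^\star$ and $\|y-y''\|\lesssim\eta$, which is (1).

**Step 3: if $0\in\operatorname{conv}\mathcal N$, more prices can be bounded.** Choose a minimal nonempty finite set $J$ of tight open constraints with multipliers $\lambda_k>0$ such that $\sum_{k\in J}\lambda_kn_k$ vanishes outside $P$. Let $J'$ be its ball constraints.

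The gradient $-e_i$ of a sign constraint in $J$ must be cancelled by a ball constraint whose support contains $i$. Hence $J'\ne\emptyset$. Moreover, the intersection graph of the sets $\tilde S_k$, $k\in J'$, is connected. Otherwise one component, together with its sign constraints, would contradict minimality.

Let $\Gamma$ be the largest of the numbers $p(S_k)$ and $\gamma_i$ over $k\in J'$ and $i\in S_k\cap P$. Now put $\eta=F^{1/\Gamma}$. By (6), tightness and Lemma 3.1,
$$\langle n_k,h\rangle+C^{-1}\|h_{S_k}\|^2\le\psi_k(y)\le C\eta\qquad(k\in J').$$
For sign constraints in $J$, we have $\langle n_k,h\rangle=-y_i\le0$.

The sum $\sum_{k\in J}\lambda_k\langle n_k,h\rangle$ involves only coordinates in the sets $S_k\cap P$ with $k\in J'$, so its absolute value is $\mathcal O(\eta)$. Each summand is bounded above by a constant times $\eta$, and hence also below by a negative constant times $\eta$. Therefore
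$$|\langle n_k,h\rangle|\lesssim\eta\qquad\text{and}\qquad\|h_{S_k}\|\lesssim\sqrt\eta\qquad(k\in J').\tag{7}$$

**Step 4: extending the chains.** We add $N=\bigcup_{k\in J'}\tilde S_k$ to $P$ and verify the invariant. Choose $k_0\in J'$ at which $\Gamma$ is attained. If $\Gamma=p(S_{k_0})$, let the *prefix* be empty. Otherwise $\Gamma=\gamma_{i^\circ}>2$ for some $i^\circ\in S_{k_0}\cap P$, and the prefix is the chain of $i^\circ$.

Fix $i\in N$. Take a shortest sequence $k_0,\dots,k_n$ in $J'$ such that consecutive sets $\tilde S_{k_j}$ intersect and $i\in\tilde S_{k_n}$. Choose $i_j\in\tilde S_{k_j}\cap\tilde S_{k_{j+1}}$ for $j<n$, and put $i_n=i$.

Because the sequence is shortest, $i_j$ lies in no $\tilde S_{k_{j'}}$ with $j'<j$. It also lies outside $P$, and hence outside the prefix. So the prefix followed by $S_{k_0},\dots,S_{k_n}$ is a chain in which $i_j$ is new in $S_{k_j}$. This chain ends at $i$ and is contained in $P\cup N$. Let $\gamma_i$ be its weight. There are two cases.

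- Some appended bundle has at least two new resources. Then $\gamma_i\ge2\Gamma$, and the second estimate in (7) gives $|h_i|\lesssim F^{1/\gamma_i}$.
- Each appended bundle $S_{k_j}$ has $i_j$ as its only new resource. Then $\gamma_i=\Gamma$ and $\tilde S_{k_j}\subseteq\{i_0,\dots,i_j\}$. The coordinates of $h$ in $S_{k_j}\cap P$ are $\mathcal O(\eta)$, and coordinate $i_j$ of $n_{k_j}$ is nonzero. The first estimate in (7) gives $|h_{i_j}|\lesssim\eta$ by induction on $j$. Again $|h_i|\lesssim F^{1/\gamma_i}$.

The invariant thus holds for the strictly larger set $P\cup N$. After at most $m$ enlargements, Step 2 applies. ∎

### A.4 Proof of Lemma 3.2

Take a chain $S_1,\dots,S_\ell$ of weight $\gamma$. Only its bundles will be requested, so we may assume that they cover $[m]$. Let $w_j$ be the weight of its first $j$ bundles. Choose $i_j\in N_j\cap S_{j+1}$ for $j<\ell$, and any $i_\ell\in N_\ell$.

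**The instance.** Set $y^\star=\mathbf 1$. We choose vectors $u_j^\pm\in[1,\infty)^{S_j}$ below. Let $B_j^+$ and $B_j^-$ be the balls of radius $1/4$ in $\mathbb R\times\mathbb R^{S_j}$ that touch the hyperplane $c=\langle a,\mathbf 1\rangle$ from above at $a=u_j^+$ and from below at $a=u_j^-$, respectively. All their coordinates are at least $1/2$.

An order is a uniform point of one of these $2\ell$ balls, chosen uniformly. Set $d=\mathbb E[ax^\star]>0$. The instance is regular and $s=0$, so $\mathbf 1$ is optimal. By (3) and (6), the depth functions are
$$\psi_j^\pm(\mathbf 1+h)=\pm\langle u_j^\pm,h\rangle+\omega(h_{S_j}),\tag{8}$$
where $\omega(z)=\frac14[\nu(\mathbf 1+z)-\nu(\mathbf 1)-\langle\nabla\nu(\mathbf 1),z\rangle]$ satisfies $0<\omega(z)\le\|z\|^2/8$ for $z\ne0$. By (5) and Lemma A.1,
$$F(y)\asymp\sum_{j,\pm}[\psi_j^\pm(y)]_+^{p(S_j)}\qquad(y\in\mathcal Y).\tag{9}$$

**The contact points.** We choose $u_j^\pm$, independent of $\varepsilon$, and the coordinates of $h=h(\varepsilon)$ in $N_j$, by induction on $j$. For small $\varepsilon$ we maintain
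$$\|h_{S_1\cup\dots\cup S_j}\|_1\le M_j\varepsilon^{1/w_j},\qquad\tau_jh_{i_j}\ge\varepsilon^{1/w_j},\tag{10}$$
where the constant $M_j$ and the sign $\tau_j$ are independent of $\varepsilon$.

For $j=1$, take $u_1^\pm=\mathbf 1$, $\tau_1=1$ and $h_{i_1}=\varepsilon^{1/w_1}$. If $|S_1|\ge2$, give one other coordinate the value $-h_{i_1}$ and the rest zero. We have $w_1=p(S_1)$ if $|S_1|=1$ and $w_1=2p(S_1)$ otherwise. In both cases (8) gives $\psi_1^\pm\le2\varepsilon^{1/p(S_1)}$.

For $j\ge2$, abbreviate $i=i_{j-1}$, $\tau=\tau_{j-1}$ and $\delta=\varepsilon^{1/w_{j-1}}$. Let $K=M_{j-1}+1$ if $|N_j|=1$, and $K=1$ otherwise. Set
$$u=\mathbf 1_{S_j}+Ke_i,\qquad u_j^\pm=u\mp\tau e_i,\qquad z=Kh_i+\sum_{k\in S_j\setminus N_j}h_k.$$
Then $z=\mathcal O(\delta)$ and $\psi_j^\pm=\pm\langle u,h\rangle-\tau h_i+\omega(h_{S_j})$.

- If $|N_j|=1$, put $h_{i_j}=-z$ and $\tau_j=-\tau$. Here $w_j=w_{j-1}$ and $\tau z\ge K\delta-M_{j-1}\delta=\delta$, so (10) holds. Also $\omega(h_{S_j})=\mathcal O(\delta^2)$.
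- If $|N_j|\ge2$, put $h_{i_j}=\sqrt\delta$ and $\tau_j=1$. Give one other new coordinate the value $-\sqrt\delta-z$ and the rest zero. Here $w_j=2w_{j-1}$, so (10) holds. Also $\omega(h_{S_j})\le(\frac14+o(1))\delta$.

In both cases $\langle u,h\rangle=0$. Hence $\psi_j^\pm\le-\delta+\omega(h_{S_j})\le0$ for small $\varepsilon$.

**Verification of H1.** If $F(y)=0$, then every $\psi_j^\pm(y)\le0$. Adding the two inequalities for $j=1$ gives $h_{S_1}=0$. Adding them for $j\ge2$ gives $\omega(h_{S_j})\le\tau_{j-1}h_{i_{j-1}}$. By induction $h=0$, so the minimizer is unique.

If $\langle z,a\rangle x^\star$ is almost surely constant for a vector $z$, then $\langle z,a\rangle$ is constant on each $B_j^+$. This forces $z_{S_j}=0$ for all $j$. The covariance is therefore positive definite.

**Verification of H2.** At $\mathbf 1+h(\varepsilon)$, only the terms with $j=1$ contribute to (9), and they are $\mathcal O(\varepsilon)$. By (10), $\|h\|\ge\varepsilon^{1/\gamma}$ and $h\to0$. The point $\mathbf 1$ is interior to $\mathcal Y$, so $\mathbf 1+h\in\mathcal Y$ for small $\varepsilon$.

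**Verification of H3.** For convex $\psi$ and $p\ge2$,
$$[\psi(\theta y+(1-\theta)y')]_+^p\le2^{p-1}\big(\theta^2[\psi(y)]_+^p+[\psi(y')]_+^p\big).$$
Sum over the balls and apply (9). ∎

## B Proof of results in Section 4

### B.1 Auxiliary results

We use the standard dual averaging estimate [14], with an extra term for increasing stepsizes.

**Lemma B.1.** *Let $z\in\mathcal Y$ and $0<\alpha_1\le\dots\le\alpha_n$. For any vectors $g^t$, put $q^t=-\sum_{j\le t}g^j$ and $y^t=\Pi_{\mathcal Y}(z+\alpha_tq^{t-1})$. Then for all $u\in\mathcal Y$,*
$$\sum_{t=1}^n\langle g^t,y^t-u\rangle\le\frac{\|u-z\|^2}{2\alpha_n}+\sum_{t=1}^n\frac{\alpha_t}2\|g^t\|^2+\sum_{t=2}^n\frac{\Delta_t}2\|y^t-z\|^2,$$
*where $\Delta_t=\alpha_{t-1}^{-1}-\alpha_t^{-1}$.*

*Proof.* Let $\Psi_t(q)=\max_{y\in\mathcal Y}\{\langle q,y\rangle-\|y-z\|^2/(2\alpha_t)\}$. Its gradient is $\alpha_t$-Lipschitz and equals the maximizer, which is $y^t$ at $q^{t-1}$. Hence
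$$\Psi_t(q^t)\le\Psi_t(q^{t-1})-\langle g^t,y^t\rangle+\tfrac{\alpha_t}2\|g^t\|^2.$$
Using $y^t$ as a candidate in $\Psi_{t-1}$ gives
$$\Psi_t(q^{t-1})\le\Psi_{t-1}(q^{t-1})+\tfrac{\Delta_t}2\|y^t-z\|^2.$$
Sum these inequalities, and use $\Psi_1(0)=0$ and $\Psi_n(q^n)\ge\langle q^n,u\rangle-\|u-z\|^2/(2\alpha_n)$. ∎

### B.2 Proof of Lemma 4.1

By Theorem 3.1 and H1, $F(y)\ge\mu\|y-y^\star\|^\gamma$ on $\mathcal Y$, and $F=\mathbb E\varphi$. Set
$$n=\lfloor T/2\rfloor,\qquad\theta=\frac1{8L},\qquad\varepsilon=T^{\beta-1}.$$
Note that $\varepsilon^{1/\gamma}=\varepsilon\sqrt T$.

**Step 1: two continuations.** Run the policy twice, with the same internal randomness and the same first $n$ orders, but with independent later orders. The first $n$ decisions coincide.

For run $j\in\{1,2\}$, let $y_j$ be the minimum-norm hindsight dual solution. Let $\hat F_j$ and $\xi_j$ be the averages of $\varphi$ and of $ax^\star-d$ over its $T$ orders. By (4),
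$$y_j\ \text{ minimizes }\ \hat F_j(y)-\langle\xi_j,y-y^\star\rangle\ \text{ over }y\ge0.\tag{11}$$
Let $\hat F_0$ be the average of $\varphi$ over the first $n$ orders. Put $y_\theta=\theta y_1+(1-\theta)y_2$ and
$$G=\theta\hat F_0(y_1)+(1-\theta)\hat F_0(y_2)-\hat F_0(y_\theta)\ \ge0.$$
For $t\le n$, the function $D_t$ is the same in both runs. It is nonnegative and differs from that order's $\varphi$ by an affine function. The two runs have the same law, so (2) gives
$$\mathbb E[r+\Lambda v]\ge\mathbb E\sum_{t\le n}\big[\theta D_t(y_1)+(1-\theta)D_t(y_2)-D_t(y_\theta)\big]=n\,\mathbb EG.\tag{12}$$
The variable $G$ does not depend on the policy. It suffices to show that $G\gtrsim\varepsilon$ with probability bounded away from zero.

**Step 2: concentration.** For fixed $y\in\mathcal Y$, the variable $\varphi(y)$ lies in $[0,C]$ and has mean $F(y)$. By the multiplicative Chernoff bounds, the inequalities
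$$\tfrac12F(y)-\zeta\le\hat F_j(y)\le2F(y)+\zeta\qquad(j=0,1,2)\tag{13}$$
fail with probability at most $6e^{-T\zeta/C}$. All these functions are uniformly Lipschitz. Take a union bound over a $1/T$-net of $\mathcal Y$ with $\mathcal O(T^m)$ points. With probability tending to one, (13) then holds on all of $\mathcal Y$ with $\zeta=C'\log T/T$. Since $\beta>0$, we have $\zeta=o(\varepsilon)$.

**Step 3: an event of constant probability.** Take $h$ from H2 and let $M=2C_0+3$. For a small constant $\delta>0$ to be fixed below, consider the event
$$\Big\|\sqrt T\xi_1-M\frac h{\|h\|}\Big\|\le1,\qquad\|\sqrt T\xi_2\|\le\delta.\tag{14}$$
By the central limit theorem, $\sqrt T(\xi_1,\xi_2)$ converges in law to $(Z_0+Z_1,Z_0+Z_2)/\sqrt2$. Here the $Z_i$ are independent centered Gaussians with covariance $\operatorname{Cov}(ax^\star)$. By H1, the limit has a positive density on $\mathbb R^{2m}$.

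Fix a finite $\frac12$-net of the sphere of radius $M$. The first ball in (14) always contains the ball of radius $\frac12$ around some net point. So, although $h$ varies with $T$, the probability that (13) and (14) both hold is bounded away from zero for large $T$. We work on this event.

**Step 4: the two hindsight prices.** We have $\langle\xi_1,h\rangle\ge(M-1)\|h\|/\sqrt T\ge(M-1)\varepsilon$. Compare $y_1$ with $y^\star+h$ in (11) and use $\hat F_1\ge0$. For large $T$,
$$-\langle\xi_1,y_1-y^\star\rangle\le2C_0\varepsilon+\zeta-(M-1)\varepsilon\le-\varepsilon.$$
Since $\|\xi_1\|\le(M+1)/\sqrt T$, it follows that $\|y_1-y^\star\|\ge\varepsilon^{1/\gamma}/(M+1)$. Therefore
$$F(y_1)\ge\kappa_1\varepsilon,\qquad\kappa_1=\mu(M+1)^{-\gamma}.$$

Next compare $y_2$ with $y^\star$ in (11), and put $X=F(y_2)/\varepsilon$. By (13), (14) and the error bound,
$$\frac X2-\frac\zeta\varepsilon\le\frac{\delta\|y_2-y^\star\|}{\varepsilon\sqrt T}\le\delta\mu^{-1/\gamma}X^{1/\gamma}\le\delta\mu^{-1/\gamma}(1+X).$$
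If $\delta\mu^{-1/\gamma}\le\frac14$, this gives $X\le4\delta\mu^{-1/\gamma}+o(1)$.

**Step 5: the gap.** By (13), H3 and the choice of $\theta$,
$$G\ge\Big(\frac\theta2-2L\theta^2\Big)F(y_1)-2LF(y_2)-2\zeta\ge\Big(\frac{\theta\kappa_1}4-8L\delta\mu^{-1/\gamma}-o(1)\Big)\varepsilon.$$
The constants $\theta$ and $\kappa_1$ do not depend on $\delta$. Fix $\delta$ small enough that $G\ge\theta\kappa_1\varepsilon/8$ for large $T$. Then (12) gives $\mathbb E[r+\Lambda v]\gtrsim T\varepsilon=T^\beta$. ∎

### B.3 Proof of Lemma 4.2

Consider epoch $k$, of length $n\le2^k$, and put $g^t=d-a_tx^t$. In Lemma B.1 we have
$$\alpha_n=1,\qquad\sum_t\alpha_t\le n^\beta/\beta,\qquad\Delta_t\le(n-t+1)^{-\beta},\qquad\sum_t\Delta_t\le n^{1-\beta}.$$
Young's inequality, (1), and the identity $\beta\gamma/(\gamma-2)=1-\beta$ give
$$\Delta_t\|y^t-y^\star\|^2\le\tfrac\mu2\|y^t-y^\star\|^\gamma+C\Delta_t^{\gamma/(\gamma-2)}\le\tfrac12F(y^t)+C\alpha_t.$$
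Also $\frac12\|y^t-z_k\|^2\le\|y^t-y^\star\|^2+\|z_k-y^\star\|^2$. Thus, on every sample path and for all $u\in\mathcal Y$,
$$\sum_t\langle g^t,y^t-u\rangle\le Cn^\beta+n^{1-\beta}\|z_k-y^\star\|^2+\tfrac12\sum_tF(y^t).\tag{15}$$
Let $E_k=2^{k(1-2\beta)}\,\mathbb E\|z_k-y^\star\|^2$. The first two terms on the right have total expectation at most $W_k:=2^{k\beta}(C+E_k)$.

**Learning.** Given the past, the mean of $g^t$ is a subgradient of $f$ at $y^t$. Taking $u=y^\star$ in (15) therefore gives $\mathbb E\sum_tF(y^t)\le2W_k$. For a full epoch, Jensen's inequality yields
$$\mu\big(\mathbb E\|z_{k+1}-y^\star\|^2\big)^{\gamma/2}\le\mathbb EF(z_{k+1})\le2^{1-k}W_k.$$
Since $2(1-\beta)/\gamma=1-2\beta$, we obtain $E_{k+1}\le C(1+E_k)^{2/\gamma}$. As $2/\gamma<1$, the sequence $E_k$ is bounded independently of $T$. Hence $W_k\lesssim2^{k\beta}$.

**Decisions.** The threshold rule gives $\mathbb E[c_tx^t]=\mathbb E[f(y^t)-\langle g^t,y^t\rangle]$. In (15), choose $u\in\mathcal Y$ with $\langle q^n,u\rangle=R\|[q^n]_+\|$. Then
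$$\mathbb E\Big[nf^\star-\sum_tc_tx^t+R\|[q^n]_+\|\Big]=\mathbb E\sum_t\big[\langle g^t,y^t-u\rangle-F(y^t)\big]\le W_k.$$
Finally, $\mathbb E\,\mathrm{OPT}\le Tf^\star$, and $v$ is at most the sum of $\|[q^n]_+\|$ over the epochs. Summing over $k\le\log_2T$ gives $\mathbb E[r+Rv]\lesssim T^\beta$. ∎

### B.4 Proof of Proposition 4.1

Let $n=\lceil T^{\gamma/(\gamma+1)}\rceil$ and fix $y^\star\in\mathcal Y^\star$. Answer the first $T-n$ orders with $x^t=x_t^\star$, and put
$$\xi=\sum_{t\le T-n}\big(a_tx_t^\star-\mathbb E[ax^\star]\big),\qquad\chi=\max_{y\in\mathcal Y^\star}\langle\xi,y\rangle.$$
Then $\mathbb E\|\xi\|^2\lesssim T$. On the last $n$ orders, run one epoch of Algorithm 1 with center $0$, stepsize $\alpha_t=n^{-1/2}$, and $d$ replaced by $d-\xi/n$. Thus $g^t=d-\xi/n-a_tx^t$.

**The policy.** Since $s\ge0$, we have $Ax-b\le q^n$. Since $n\ge\sqrt T$, we have $\mathbb E\|g^t\|^2\le C$. Lemma B.1, with $\langle q^n,u\rangle=R\|[q^n]_+\|$, gives
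$$\mathbb E\Big[\sum_t\langle g^t,y^t\rangle+Rv\Big]\le C\sqrt n.$$
In this epoch, $\mathbb E[c_tx^t]=\mathbb E[f(y^t)-\langle\xi,y^t\rangle/n-\langle g^t,y^t\rangle]$. For $y\in\mathcal Y$ at distance $D$ from $\mathcal Y^\star$, Theorem 3.1 and Young's inequality give
$$F(y)-\frac{\langle\xi,y\rangle}n\ge\mu D^\gamma-\frac{\chi+\|\xi\|D}n\ge-\frac\chi n-C\Big(\frac{\|\xi\|}n\Big)^{\gamma/(\gamma-1)}.$$
Because $\gamma/(\gamma-1)\le2$, the last power has expectation $\lesssim(\sqrt T/n)^{\gamma/(\gamma-1)}\le n^{-1/2}$. By (5), the first phase earns $(T-n)f^\star$ in expectation. Altogether,
$$\mathbb E\Big[\sum_{t=1}^Tc_tx^t-Rv\Big]\ge Tf^\star-\mathbb E\chi-C\sqrt n.\tag{16}$$

**The benchmark.** By (5), every $y\in\mathcal Y^\star$ has $\langle s,y\rangle=0$ and $\varphi(y)=0$ almost surely. By continuity and separability, $\varphi$ almost surely vanishes on all of $\mathcal Y^\star$.

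Let $\tilde y$ be the minimum-norm maximizer defining $\chi$. By (4), the first $T-n$ terms of $Tf_T(\tilde y)$ sum to $\sum_{t\le T-n}c_tx_t^\star-\chi$. The last $n$ orders are independent of $\tilde y$, so their terms have total expectation $nf^\star$. Hence $\mathbb E\,\mathrm{OPT}\le Tf^\star-\mathbb E\chi$. Subtracting (16) gives $\mathbb E[r+Rv]\le C\sqrt n$, as claimed. ∎

### B.5 Proof of Theorem 4.1

Part 1 follows from Theorem 3.1 and Lemma 4.2, since $\gamma(\mathcal H)>2$ and $R\ge1$.

For part 2, divide the rewards in the instance of Lemma 3.2 by $\Lambda$. The balls become ellipsoids, so the instance remains regular, and its dual solution remains unique. For any decisions, the new value of $r+v$ equals the old value of $(r+\Lambda v)/\Lambda$. Lemma 4.1 gives the claim.

The lower bound includes policies with $v=0$, and Remark 4.1 supplies such a policy that attains it. ∎
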